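# Crossed Discs: The Limits of Scale-Invariant Contiguity Checking in Graph Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local search for districting moves one unit at a time and must test whether every zone stays contiguous. On planar maps, the geo-graph model of King et al. (2012) performs this test in time that does not grow with the number of units. This paper determines all regions in which that is possible, for a fixed number of zones and maps of bounded degree. A region is any finite connected simplicial complex, so bridges, ferries, periodic boundaries and solids are included. There is one obstruction: a *crossed disc*, which is a disc with two disjoint outside arcs whose ends alternate around it. Without a crossed disc, tests and moves take constant worst-case time after preprocessing. With one, some maps with $n$ units require $\Omega(\log n/\log\log n)$ memory accesses per test, whenever moves take polylogarithmic time and words have $O(\log n)$ bits. This lower bound holds for two zones, allows amortization and randomization, and is matched by a Monte Carlo data structure. It already holds on a rectangular grid in which point contiguity is permitted at a single corner. In a two-dimensional region with a crossed disc, a corresponding bound in terms of mesh size holds for every sufficiently fine triangulation.

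*Subject classifications:* graphs/theory: graph partitioning; graphs/heuristics: local search; analysis of algorithms: lower bounds.

## 1. Introduction

Electoral districts, sales territories and patrol areas are assembled from small units, and each usually has to form one contiguous zone. Finer units give the designer more options, but they also enlarge the graph that must be partitioned. A local search may examine a great many single-unit transfers, and it must reject every transfer that breaks a zone. The cost of that test affects how fine a map can be used.

King et al. (2012) showed that in the plane this cost need not grow at all. Their *geo-graph* decides feasibility from the units that touch the transferred unit and a small summary of which zones touch one another. They called this property *scale invariance*. Many regions, however, are not quite planar. A bridge may join two distant units, a rule may count a shared corner as a border, or a simulation may use periodic boundaries. Other regions are three-dimensional. The duality argument behind the geo-graph fails in these settings, which leaves open whether some other method could succeed.

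This paper answers that question for every region, when the number of zones is fixed and units have boundedly many neighbors. Scale invariance is possible exactly when the region contains no *crossed disc*, that is, no disc with two disjoint outside arcs whose ends alternate around its boundary. The positive half extends constant-time testing to many nonplanar regions. The negative half applies to all data structures, whatever they store or precompute. With words of $\Theta(\log n)$ bits and an allowance of $t_u$ time per move, where $\log^3 n\le t_u\le n$, the optimal Monte Carlo test time for the hardest maps of such a region is

$$\Theta(\log n/\log t_u).$$

This is as large as for arbitrary graphs of bounded degree. Thus one crossing in an otherwise planar grid removes the entire asymptotic advantage of planarity.

Section 2 reviews earlier work, and §3 defines the problem. Section 4 develops the constant-time method, and §5 constructs the hard instances. Section 6 states the main results, §7 applies them to particular regions, and §8 concludes. All proofs appear in the appendix.

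## 2. Background

The direct way to test a transfer is to search the zone that loses the unit (Ricca and Simeone 2008). Dynamic graph algorithms reduce the cost to polylogarithmic time, both in the plane (Eppstein et al. 1992, Frigioni and Italiano 2000) and in general (Holm et al. 2001). Local tests go back to digital topology (Rosenfeld 1970) and, in districting, to Macmillan (2001). King et al. (2012) made them exact for planar zones that may have holes, and King et al. (2015) gave faster algorithms. Ludden et al. (2023) carried the approach into three dimensions by requiring each zone to have a spherical surface.

Lower bounds for dynamic problems are usually proved in the cell-probe model, which charges only for memory accesses. Following Fredman and Saks (1989), bounds of order $\log n/\log\log n$ were obtained for connectivity in plane graphs (Henzinger and Fredman 1998) and digital images (Eppstein 1997). Pătrașcu and Demaine (2006) raised the bound for plane graphs to $\log n$. These results permit updates that create many components. They cannot transfer directly to contiguous zoning, because they hold in the plane, where contiguous zoning is easy. The task here is to encode a hard problem while every zone remains contiguous and the map has only one crossing.

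The hard problem used is the marked ancestor problem of Alstrup et al. (1998); see also Larsen et al. (2021). The positive result uses the linkage theorem of Jung (1970). Its decomposition resembles the one that Robertson and Seymour (1993) found for graphs excluding a minor with one crossing. Their theorem allows unboundedly many parts and arbitrarily large parts of bounded treewidth, so it does not yield constant time here.

## 3. Definitions and Terminology

All discs and arcs in the following definitions are piecewise linear.

**Definition 1.** A *region* $X$ is the space of a finite connected simplicial complex. A *map on $X$* is a connected graph $G=(V,E)$ drawn in $X$ without crossings. Its $n$ vertices are the *units*.

The adjacency graph of a planar subdivision is a map on a disc. A bridge is modeled by attaching an arc to the region.

**Definition 2.** A *crossed disc* in $X$ is a closed disc $D\subseteq X$ together with two disjoint arcs in $X$. Each arc meets $D$ only in its two ends, and the four ends alternate between the arcs around the boundary of $D$.

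The disc can always be replaced by a smaller one in its interior, by extending the arcs.

A *zoning* is a function $z:V\to\{1,\dots,k\}$, and $V(i)$ denotes zone $i$. It is *zone-connected* if each nonempty zone induces a connected subgraph. Local search starts from a zone-connected zoning with no empty zone. A transfer of $v$ to a zone $j\ne z(v)$ is *feasible* if it preserves both properties. A *test* asks whether a given transfer is feasible, and a *move* carries out a feasible transfer.

**Definition 3.** Memory consists of cells with $w$-bit contents and addresses, where $w\ge\log_2 n$. Only memory is retained between operations. Computation, preprocessing and access to a shared random string are free. For $t_u,t_q\ge1$, a *$(t_u,t_q)$-structure* for a map and an initial zoning satisfies the following on every fixed sequence of $M$ moves and $Q$ tests:

- The expected number of memory accesses is at most $Mt_u+Qt_q+C$, where $C$ does not depend on the sequence.
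- Each test is answered incorrectly with probability at most $1/\log_2 n$.

Tests may write to memory. A region is *scale invariant* for $k$ and $\Delta$ if, with $w=\Theta(\log n)$, there is a constant $t$ such that all its maps of maximum degree at most $\Delta$ have $(t,t)$-structures for all initial zonings.

Tree decompositions are used in their standard sense. An *adhesion set* is the intersection of two adjacent bags. The *torso* of a bag is the subgraph it induces, with each of its adhesion sets made into a clique. An *$r$-decomposition* is a tree decomposition with at most $r$ bags and adhesion sets of size at most three, in which every torso is planar or has at most $r$ vertices.

## 4. Counting Pieces in Regions Without a Crossed Disc

A yes-or-no contiguity test does not combine well across the parts of a map, so this section uses a stronger operation. Call an edge *active* if its ends lie in the same zone. For $S\subseteq E$, let $c(S)$ be the number of components of the graph on $V$ formed by the active edges outside $S$.

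**Definition 4.** A *counter* for $G$ supports two operations. The first changes the zone of any unit, feasibly or not. The second receives $S$ and returns $c(S)$, provided that the current zoning is zone-connected.

The first lemma recasts the pocket argument of King et al. (2012) in terms of faces. In this form, the number of units that meet at a point no longer matters.

**Lemma 1.** *Every connected plane multigraph of maximum degree at most $\Delta$ has a deterministic counter of $O(k^2|E|+k^4)$ words whose operation times are bounded by a function of $k$, $\Delta$ and $|S|$.*

Counters can be joined across small separators. When a clique is added on a separator, a zone-connected zoning stays zone-connected on each side, whatever happens on the other side.

**Lemma 2.** *Every connected multigraph of maximum degree at most $\Delta$ with an $r$-decomposition has a deterministic counter whose operation times are bounded by a function of $k$, $\Delta$, $r$ and $|S|$. For fixed $k$, $\Delta$ and $r$, it uses $O(n)$ words.*

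The third lemma connects this to the region. Its bound does not depend on how finely the region is divided.

**Lemma 3.** *If $X$ has no crossed disc, there is a number $r=r(X)$ such that every map on $X$ has an $r$-decomposition.*

## 5. Encoding Marked Ancestors in a Grid

In the *marked ancestor problem*, an update marks or unmarks a node of a rooted tree. A query asks whether a given leaf has a marked ancestor. Here the tree is the complete binary tree of height $h$, and the root and leaves are never marked.

Number the nodes $1,\dots,2^{h+1}-1$ from left to right, and let $\nu(x)$ be the exponent of 2 in $x$. Place node $x$ at the lattice point $(x,\nu(x)+1)$, and draw three kinds of lattice paths:

- the *baseline*, from $(0,0)$ to $(2^{h+1}-1,0)$;
- for each node, a *drain* running straight down to the baseline;
- for each node other than the root, a *link* running one step up and then horizontally to its parent.

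The columns strictly between a node and its parent have smaller values of $\nu$ than the node, so these paths do not cross. The first unit segment of the link of $x$ is the *switch* $u_x$, and the first unit segment of its drain is the switch $d_x$. All other segments are *permanent*.

**Figure 1.** The paths for $h=2$, with switches shown as letters.

```
        ┌───────4───────┐
        u       d       u
    ┌───2───┐   │   ┌───6───┐
    u   d   u   │   u   d   u
    1   │   3   │   5   │   7
    d   │   d   │   d   │   d
────┴───┴───┴───┴───┴───┴───┘
```

The *picture* consists of the permanent segments and the switches that are on. A set of marks is represented by turning on $d_x$ for each marked node and $u_x$ for each unmarked node other than the root. The picture is then a forest of two trees, one containing the root and the other the baseline.

Let $P_h$ be the grid graph on the integer points of $[-3,2^{h+2}+1]\times[-1,2h+6]$. Assign unit $(a,b)$ to zone 1 if $(a/2,b/2)$ lies in the picture, and to zone 2 otherwise. Each switch now corresponds to one unit, and turning it on transfers that unit to zone 1. If $k>2$, let $k-2$ units of the top row form the other zones.

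The graph $Q_h$ is obtained from $P_h$ by adding the two diagonals of one square,

$$(-1,1)(0,0)\qquad\text{and}\qquad(-1,0)(0,1).$$

It has maximum degree five and $\Theta(h2^h)$ units. Its zoning is modified in two ways. First, a permanent *tether* is added to the picture, running from the root up to $(2^h,h+2)$, left to $(-1,h+2)$ and down to $(-1,0)$. Second, unit $(-1,1)$ is placed in zone 1.

**Lemma 4.** *The construction has the following properties.*

A. *In both $P_h$ and $Q_h$, zone 2 is contiguous if and only if the picture is a forest.*

B. *The mark of any node can be changed by at most $4h$ switchings. After each, the picture is a forest in which every tree contains the root or the baseline.*

C. *For each of these forests, zone 1 has at most two components in $P_h$ and is contiguous in $Q_h$.*

D. *When the picture represents a set of marks, turning on $d_q$ for a leaf $q$ closes a cycle if and only if $q$ has a marked ancestor.*

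An update therefore needs many moves, but a query needs only one test. This suffices because the following trade-off depends only logarithmically on the update time. The trade-off is due to Alstrup et al. (1998). A proof is included to cover the exact form of amortization and error in Definition 3.

**Lemma 5.** *Consider a structure for the marked ancestor problem of height $h\ge2$, with word size $w\ge h$ and error probability at most $1/h$ per query. Suppose that every sequence of $M$ updates and $Q$ queries has expected cost at most $Ma+Qb+C$, where $a,b\ge1$ and $C$ does not depend on the sequence. Then $b=\Omega(h/\log(wa))$.*

## 6. Main Results

The first theorem extends scale invariance from the plane to every region without a crossed disc.

**Theorem 1.** *Fix $k$, $\Delta$ and a region $X$ with no crossed disc. Every map on $X$ of maximum degree at most $\Delta$ has a deterministic word-RAM structure of $O(n)$ words that, after preprocessing, performs each test and each move in $O(1)$ worst-case time.*

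The second shows that no other region has this property.

**Theorem 2.** *Fix $k\ge2$. For all large $h$, the graph $Q_h$ has an initial zoning for which every $(t_u,t_q)$-structure satisfies*

$$t_q=\Omega\!\left(\frac{\log n}{\log(wt_u)}\right).$$

*Moreover, $Q_h$ is a map on every region that has a crossed disc.*

One might hope to avoid this bound by choosing the units differently. In two dimensions, no fine triangulation does so. On a closed surface, triangulations describe the subdivisions in which exactly three units meet at each corner.

**Theorem 3.** *Fix $k\ge2$ and a two-dimensional region $X$ with a crossed disc and a piecewise Euclidean metric. Let $\delta$ be sufficiently small, and let $G$ be the graph of any triangulation subdividing $X$ whose simplices have diameter at most $\delta$. Then $G$ has an initial zoning for which every $(t_u,t_q)$-structure satisfies*

$$t_q=\Omega\!\left(\frac{\log(1/\delta)}{\log(wt_u)}\right).$$

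A matching upper bound holds with no assumption on the region. It is assembled from known tools: dynamic spanning forests (Holm et al. 2001), Euler tour trees (Henzinger and King 1999) and cycle space sampling (Pritchard and Thurimella 2011).

**Theorem 4.** *Fix $\Delta$, and let $w=\Theta(\log n)$ and $2\le B\le n$. Every graph of maximum degree at most $\Delta$ has a structure with test time $O(\log n/\log B)$, amortized move time $O(B\log n+\log^2 n)$, and error probability at most $n^{-2}$ per test.*

Together, these theorems give the classification.

**Corollary 1.** *Fix $k\ge2$ and $\Delta\ge5$, and let $w=\Theta(\log n)$. A region is scale invariant if and only if it has no crossed disc. If it has one and $\log^3 n\le t_u\le n$, then the optimal test time with $O(t_u)$ time per move, in the worst case over its maps and zonings, is $\Theta(\log n/\log t_u)$.*

The same construction shows that the other assumptions behind the geo-graph are needed. In parts A and C below, feasibility refers to the stated rule.

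**Corollary 2.** *The bound $t_q=\Omega(\log n/\log(wt_u))$ holds for arbitrarily large instances of each of the following problems.*

A. *A planar grid has two zones. One must be contiguous, and the other may have two pieces (or, alternatively, any number).*

B. *A planar grid has $\Theta(n/\log n)$ contiguous zones, and holes are allowed.*

C. *A box of cubes, two layers thick, has two zones. Each must be a ball or a solid torus (or, alternatively, merely contiguous).*

## 7. Examples

**Surfaces and solids.** The sphere has no crossed disc, by the Jordan curve theorem. Every compact connected surface that does not embed in the sphere contains a Möbius band or a punctured torus, and each of these contains a crossed disc. Hence the scale-invariant surfaces are exactly those that embed in the sphere. In particular, periodic boundaries in both directions destroy scale invariance. So does any three-dimensional part of a region.

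**Bridges and ferries.** A planar region with one bridge between two inland points has a crossed disc. One arc uses the bridge, and the other passes around one end of it.

By contrast, consider disjoint disc-shaped islands, each with at most three landings on its coast, joined by any fixed ferry network. Any disc lies in one island, and at most one of two disjoint arcs can leave that island. Its excursion could be replaced by a curve through the surrounding plane, so the arcs cannot form a crossed disc. Theorem 1 therefore applies, however nonplanar the network is.

**Point contiguity.** The graph $Q_h$ describes a rectangular array of squares in which diagonal contact counts as adjacency at exactly one corner. Deleting its two diagonals reduces the cost of tests and moves to a constant.

**Three-dimensional zones.** Ludden et al. (2023) require zones to have spherical surfaces. Corollary 2C shows that scale invariance is impossible once a zone is allowed a single handle.

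## 8. Conclusion

For a fixed number of zones and bounded degree, one topological feature decides whether contiguity can be enforced at a cost independent of resolution. Regions without a crossed disc admit a constant-time extension of the geo-graph. In all other regions, once moves are allowed $\log^3 n$ time, testing is asymptotically as hard as on general graphs of bounded degree.

The lower bounds concern worst-case sequences of moves, and the hard zones are far from compact. They do not exclude fast average performance on compact districts. The exact trade-off for move times below $\log^3 n$ is not determined here, and the constants in Theorem 1 have not been optimized.

## Appendix. Proofs

### Proof of Lemma 1

Let $I$ be the set of inactive edges. For $J\subseteq E$, let $f(J)$ be the number of components of the graph whose vertices are the faces of $G$ and whose edges are dual to $J$. These components correspond to the faces of $(V,E\setminus J)$. By Euler's formula, that graph has $|V|-|E\setminus J|+f(J)-1$ components. Inactive edges of $S$ can be ignored, and for a set $S$ of active edges,

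$$c(S)=c(\varnothing)+|S|-\bigl(f(I)-f(I\cup S)\bigr).$$

For a zone-connected zoning, $c(\varnothing)$ is the number of nonempty zones, which is easily maintained. The last term can be computed once it is known which of the at most $2|S|$ faces incident with $S$ are joined by dual paths in $I$.

Label each inactive edge by the unordered pair of zones at its ends. *If the zoning is zone-connected, all edges labeled $\{i,j\}$ lie in one dual component of $I$.* To see this, let $U$ be the component of $G-V(i)$ containing $V(j)$. Since $G$ and $V(i)$ are connected, so is $G-U$. The edges leaving $U$ therefore form a minimal cut, whose dual is a cycle. They all end in $V(i)$, so they are inactive, and they include every edge labeled $\{i,j\}$.

Call two labels adjacent if they occur on a common face. By the preceding claim, two distinct faces lie in the same dual component of $I$ exactly when a label of one is connected to a label of the other in this graph of labels.

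Store the number of occurrences of each label on each face. For each pair of labels, store the number of faces carrying both. Changing the zone of a unit relabels at most $\Delta$ edges, and each relabeling changes $O(k^2)$ counts. These updates do not require zone-connectedness. The graph of labels has fewer than $k^2$ vertices, so $c(S)$ is found within the stated time. ∎

### Proof of Lemma 2

Use induction on the number of bags. With one bag, apply Lemma 1 or search the bounded graph directly.

Otherwise, cut the decomposition at an adhesion set $T$. This expresses $G$ as the union of edge-disjoint graphs $G_1,G_2$ whose common vertex set is $T$. Form $G_s^+$ by adding to $G_s$ a set $K_s$ of new edges, one for each pair in $T$. The graph $G_s^+$ is connected and has maximum degree at most $\Delta+2$. It inherits a decomposition with fewer bags and, apart from parallel edges, the same torsos. Maintain counters for $G_1^+$ and $G_2^+$.

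A zone-connected zoning of $G$ is zone-connected on $G_s^+$. Indeed, any excursion of a path within a zone to the other side can be replaced by an edge of $K_s$, and that edge is active.

Given $S$, put $S_s=S\cap E(G_s)$. Querying $S_s\cup K_s$ gives the number $c_s$ of components formed by the active edges of $G_s-S_s$. Two vertices $t,t'\in T$ lie in one such component exactly when they share a zone and omitting the new edge $tt'$ from the query leaves the answer unchanged. At most four queries thus give both $c_s$ and the partition $\pi_s$ that these components induce on $T$. Then

$$c(S)=c_1+c_2-|\pi_1|-|\pi_2|+|\pi_1\vee\pi_2|,$$

where $\vee$ denotes the finest common coarsening. The recursion has depth less than $r$, which gives the time and space bounds. ∎

### Proof of Lemma 3

The following theorem of Jung (1970) is used: *in a 4-connected nonplanar graph, any four distinct vertices $s_1,t_1,s_2,t_2$ admit disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$.* Call a quadruple *unlinked* if it has no such paths.

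*Step 1: Cutting the region into surfaces.* Three triangles sharing an edge contain a crossed disc. Take a disc in the first triangle and join it to four consecutive points of the common edge. Connect the first and third points through the second triangle, and the other two through the third. A simplex of dimension at least three contains the same configuration. Hence $X$ has dimension at most two, and no edge lies in three triangles.

The link of each vertex of $X$ is therefore a disjoint union of paths, cycles and points. Replace each vertex $p$ by one *copy* for each component of its link. This cuts $X$ into compact connected surfaces $F_1,\dots,F_m$ and segments. Form $X'$ by adding, for each $p$, a new point joined by a new segment to each copy of $p$. Contracting the new segments recovers $X$.

The space $X'$ has no crossed disc. If it had one, shrink its disc to avoid all copies. Perturb its arcs within the surfaces so that they visit a copy only when they use the new segment there. At most one arc then meets the star of new segments belonging to any $p$, and it does so in one subarc. Contraction would give a crossed disc in $X$.

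In particular, each $F_j$ embeds in the sphere. Otherwise it would contain a Möbius band or a punctured torus, and hence a crossed disc.

*Step 2: Enlarging the map.* Subdivide the edges of $G$ where they pass through vertices of $X$. Then $G$ is a minor of a graph consisting of all segments of $X'$, suitably subdivided, and a graph $G_j$ drawn in each $F_j$. The copies in $F_j$ may be taken as vertices of $G_j$.

Remove from $F_j$ a small open disc $O_j$ whose closure avoids $G_j$ and the boundary. Triangulate the remainder with the drawing of $G_j$ as a subcomplex, and take the barycentric subdivision. Now every 3-cycle bounds a triangle, and every boundary cycle $c_1\cdots c_t$ is chordless with $t\ge6$.

Along each boundary cycle attach a collar: a new cycle $d_1\cdots d_t$, with $d_i$ adjacent to $c_i$ and $c_{i+1}$. If a segment was attached at $c_i$, attach it at $d_i$ instead. Contracting $c_id_i$ undoes this change. Call the resulting graph the *core* $\Gamma_j$. The collared surface is homeomorphic to $F_j-O_j$ by a map that respects the attachment points, so the core can be drawn there.

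Each core is 4-connected. To prove this, add an apex adjacent to each new boundary cycle. This gives a triangulation of the sphere in which every 3-cycle is a face. Suppose at most three vertices separate the core. Together with the apexes, they separate the triangulation. A minimal separating set of a triangulation induces a chordless cycle, so there is a chordless separating cycle with at most three core vertices.

Each apex on this cycle needs two vertices from its own collar, so the cycle has at most one apex. It is not a 3-cycle, because faces do not separate. It must therefore consist of an apex, two collar vertices, and a common neighbor $c_i$ of those two. But the two collar neighbors of $c_i$ are adjacent, which gives a chord, a contradiction.

Let $\Gamma$ consist of the cores and the segments, with each segment a single edge. Then $G$ is a minor of a graph obtained from $\Gamma$ by subdividing segments. Choose vertices $s_1,s_2,t_1,t_2$ in this order on the cycle around $O_j$. This quadruple is unlinked in $\Gamma$, since disjoint paths could be extended into $O_j$ to form a crossed disc in $X'$.

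*Step 3: Decomposing $\Gamma$.* Consider any graph with designated disjoint 4-connected subgraphs, called cores, each containing a quadruple that is unlinked in the whole graph. Put

$$\mu=4\,(\text{number of cores})+(\text{number of vertices in no core}).$$

The claim, proved by induction on $\mu$, is that the graph has a tree decomposition with at most $2^\mu$ bags and adhesion sets of size at most three, in which each torso is planar or has at most $\mu$ vertices.

Suppose first that no set of at most three vertices separates the graph. If there is no core, the graph has $\mu$ vertices. If there is a core, the graph is 4-connected and has an unlinked quadruple, so it is planar by Jung's theorem. In either case one bag suffices.

Otherwise, let $T$ be a smallest separating set. Every vertex of $T$ has a neighbor in every component left by deleting $T$. Divide these components into two nonempty groups. From each group form a smaller graph by including $T$ and making it a clique. Each core, being 4-connected, lies in exactly one of the two graphs.

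Its quadruple remains unlinked there. Of two disjoint paths, at most one uses edges within $T$, and that path can be shortened to use only one such edge. This edge can be replaced by a path through a component in the other group, giving disjoint paths in the original graph.

Both smaller graphs have smaller $\mu$. If no core is lost, then a vertex outside the cores is lost. If a core is lost, the first term falls by at least four, while at most the three vertices of $T$ are added to the second. Apply induction to both graphs. Each decomposition has a bag containing the clique $T$, and joining these two bags proves the claim.

For $\Gamma$, the value of $\mu$ and the number of segments depend only on $X$.

*Step 4: Returning to $G$.* For each subdivided segment, add a leaf bag containing its ends and its subdividing vertices. The new torso is a cycle, and the old torsos are unchanged.

Finally, represent the vertices of $G$ by disjoint connected branch sets in this graph. Replace each bag by the vertices of $G$ whose branch sets meet it. A branch set meeting two adjacent bags meets their adhesion set, so adhesion sets do not grow. Each new torso is a minor of the old one. This is an $r$-decomposition of $G$, with $r$ depending only on $X$. ∎

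### Proof of Lemma 4

In $P_h$, zone 1 induces the picture with each segment subdivided once. Units with two odd coordinates represent the squares of the lattice and belong to zone 2. Two neighboring squares are joined through the unit between them exactly when their common side is absent from the picture. Every other unit of zone 2 is joined to the squares around it. Thus the components of zone 2 correspond to the faces of the picture, and there is one face exactly when the picture is a forest.

In $Q_h$, the tether is a pendant path and creates no cycle. The zone 2 neighbors of unit $(-1,1)$ are $(-1,0)$, $(0,1)$ and $(-1,2)$. After that unit is transferred, they remain joined by the path

$$(-1,0),\ (0,1),\ (0,2),\ (-1,2),$$

whose first edge is a diagonal. That diagonal joins units that were already connected. The components of zone 2 are therefore otherwise unchanged, which proves A.

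When the picture represents a set of marks, a node belongs to the tree of the root exactly when neither it nor any ancestor is marked. The lower end of every $d_x$ belongs to the tree of the baseline. This proves D.

For B, suppose first that $x$ has no marked proper ancestor. Whichever of $u_x,d_x$ is off has its ends in different trees. Turn it on, and then turn the other off. The first step gives one tree, and the second gives the forest representing the new marks. For general $x$, unmark its marked proper ancestors from the top down, change $x$, and restore those marks from the bottom up. Each change is of the first kind, and there are fewer than $2h$ of them.

For C, each forest has at most two trees. In $Q_h$, unit $(-1,1)$ is adjacent to the tether unit $(-2,1)$ and, diagonally, to the baseline unit $(0,0)$. It therefore joins the two trees. ∎

### Proof of Lemma 5

Assume $b\le h$, since otherwise there is nothing to prove. Put $R=\lceil ha\rceil$ and $c=3Rh$. Let $B=2^\beta$ be the least power of two that is at least $C_0wch^2$, where $C_0$ is a large absolute constant. Then $\beta=O(\log(wa))$. Put $L=\lfloor(h-1)/\beta\rfloor$. Since $b\ge1$, it suffices to assume $L\ge1$ and prove $b\ge L/12$.

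For $1\le i\le L$, let *level $i$* consist of the $B^i$ nodes at depth $\beta i$, numbered from zero. Put $p=1/(4L)$ and $K=32L$.

*The sequence.* There are $M$ rounds. In round $\tau$, for each $i$, node $\tau\bmod B^i$ of level $i$ is independently set to be marked with probability $p$ and unmarked otherwise. Then $R$ queries are made at independent uniform leaves. Choose $M\ge\max(2B^L,C)$. The expected total cost is at most $MR(b+2)\le Mc$.

Choose a query uniformly among those in rounds $\tau>B^L$, and call its leaf $q$. It will be shown that this query makes at least $L/2$ accesses in expectation. This gives $MRL/4\le MR(b+2)$, and hence $b\ge L/12$.

*Epochs.* Epoch 0 is the part of round $\tau$ before the chosen query. For $i\ge1$, epoch $i$ consists of rounds $\tau-B^i+1,\dots,\tau-B^{i-1}$. Let $W_i$ be the set of cells written in epoch $i$. Any round lies in epoch $i$ for at most $B^i$ of the at least $M/2$ values of $\tau$. Thus

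$$\mathbb E|W_i|\le2cB^i.$$

Let $x_i$ be the vector of marks drawn for level $i$ in epoch $i$. These belong to $B^i-B^{i-1}$ distinct nodes, and none is redrawn before the query. Let $y_i$ comprise the position of the query, the random string, and all other inputs preceding the query. The pair $(x_i,y_i)$ determines the run up to the query.

*Sets of cells.* Construct $S_0\subseteq S_1\subseteq\dots\subseteq S_L$ without looking at $q$, starting from $S_0=W_0$. Given $S_{i-1}$, let $\Phi_i$ record this set and the contents of its cells just before the query. Draw $K$ independent *copies* $x_i^1,\dots,x_i^K$ from the conditional distribution of $x_i$ given $(y_i,\Phi_i)$. Let $W_i^\ell$ be the set of cells written in epoch $i$ of the run $(x_i^\ell,y_i)$, and put

$$S_i=S_{i-1}\cup W_i\cup W_i^1\cup\dots\cup W_i^K.$$

Each triple $(x_i^\ell,y_i,\Phi_i)$ has the same distribution as $(x_i,y_i,\Phi_i)$. This has two consequences. First, $\mathbb E|S_i|\le4c(K+1)B^i$. Second, in each copied run, as in the real run, all cells written after epoch $i$ lie in $S_{i-1}$, and the cells of $S_{i-1}$ have the contents recorded in $\Phi_i$.

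The real and copied runs agree before epoch $i$. Just before the query, their memories can therefore differ only on $S_i\setminus S_{i-1}$.

*Some copy changes the answer.* For a node $v$ whose mark belongs to $x_i$, let $\pi_v$ be the conditional probability that $v$ is marked, given $(y_i,\Phi_i)$. The coordinates of $x_i$ are independent Bernoulli variables, independent of $y_i$. Writing $D$ for relative entropy between Bernoulli distributions,

$$\sum_v\mathbb E\,D(\pi_v\|p)\le I(x_i;\Phi_i\mid y_i)\le H(\Phi_i)=O(wcKB^{i-1}).$$

The last bound follows by listing addresses and contents. If $\pi_v<p/2$, then $D(\pi_v\|p)\ge(p-\pi_v)^2/(2p)\ge p/8$.

Now let $v$ be the ancestor of $q$ at level $i$. It is uniform on that level and independent of the construction above. Consider five events:

1. The mark of $v$ is not in $x_i$. This has probability $1/B$.
2. The leaf $q$ has a marked ancestor in the real run. This has probability at most $Lp=1/4$.
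3. $\pi_v<p/2$. This has probability $O(wcKB^{i-1}/(pB^i))=O(wcL^2/B)$.
4. $\pi_v\ge p/2$, but no copy marks $v$. This has probability at most $e^{-Kp/2}=e^{-4}$.
5. The query is answered incorrectly in one of the $K+1$ runs. This has probability at most $33L/h\le33/\beta$.

For large $C_0$, these probabilities sum to less than $1/2$. If none of the events occurs, the query receives different answers in the real run and in some copied run. In the real run it must then read a cell of $S_i\setminus S_{i-1}$. These $L$ sets are disjoint, so the expected number of accesses is at least $L/2$. ∎

### Proof of Theorem 1

By Lemmas 2 and 3, the map has a counter with the required time and space bounds. A move is one change of zone.

To test a transfer of $v$ to zone $j$, let $S$ be the set of edges at $v$. Then $c(S)$ equals $k$ plus the number of components of $V(z(v))-v$. The transfer is feasible exactly when $v$ has a neighbor in zone $j$ and $c(S)=k+1$. ∎

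### Proof of Theorem 2

Start from the zoning that represents no marks. A $(t_u,t_q)$-structure, together with a separate table of the current marks, solves the marked ancestor problem. By Lemma 4A–C, an update is performed by at most $4h$ feasible moves and $O(h)$ accesses to the table. By Lemma 4A and 4D, a query at $q$ is answered by one test, for the transfer of $d_q$ to zone 1.

Since $h\le\log_2 n=O(h)$, Lemma 5 applies with $a=O(ht_u)$ and $b=t_q$. As $h\le w$, it gives the stated bound.

Given a crossed disc, draw $P_h$ in the disc with the special square as its outer face. Place the four corners of that square at the ends of the two arcs, and draw the diagonals along the arcs. This draws $Q_h$ in the region. ∎

### Proof of Theorem 3

The plan is to find a copy of the construction in $G$ in which each switch is a single vertex.

*Step 1: A minor.* Shrink the crossed disc $D$ into the interior of a triangle of $X$. Its interior is then open in $X$, so every simple closed curve in that interior separates $X$.

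Invert the grid $P_h$ about the center of its special square. The image lies in a bounded set independent of $h$, with the special square as its outer face. Place it in the interior of $D$, and draw the two diagonals along fixed extensions of the arcs.

Cut each edge into thirds before inverting. Consider the middle thirds, and the stars formed by the thirds at each vertex. Inversion shrinks distances within the grid by a factor of at most $2^{O(h)}$. Hence any two of these sets that are disjoint have distance at least $\eta=2^{-O(h)}$. Choose $h=\Theta(\log(1/\delta))$ with $2\delta<\eta$.

For each star or middle third, the simplices meeting it give a connected subgraph of $G$ within distance $\delta$ of it. Disjoint sets give disjoint subgraphs, and touching sets give intersecting subgraphs. Thus $G$ contains $Q_h$ as a minor, with the model of $P_h$ in the interior of $D$. Take the branch sets to be trees, and represent each edge of $Q_h$ by one edge of $G$.

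*Step 2: Single-vertex switches.* The eight grid units around a switch $s$ are not switches, and they form four runs belonging alternately to zones 1 and 2. Their branch sets carry a cycle $C_s$, divided into four corresponding arcs.

The model of the units outside this ring is connected and leaves $D$ along a diagonal, so it lies outside $C_s$. It joins the two zone 1 arcs by a path in $D$. The branch set of $s$ joins the two zone 2 arcs by a disjoint path, so it lies inside $C_s$. The only other parts of the model inside $C_s$ are subtrees that carry no model edges except those to $s$. Discard everything inside. The discs bounded by different cycles $C_s$ have disjoint interiors.

Now use the Hex lemma (Gale 1979), in its standard form for triangulated discs. If the boundary consists of four arcs colored $1,2,1,2$, then every coloring of the interior gives exactly one of the following: a path of color 1 joining the arcs of color 1, or a path of color 2 joining the arcs of color 2.

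When all vertices inside $C_s$ have color 2, the second path exists, through the former branch set of $s$. When all have color 1, the first exists. Recolor them one at a time, and let $v_s$ be a vertex at which the outcome changes from the second to the first. The path before the change and the path after it both contain $v_s$ and are otherwise disjoint. They give four paths from $v_s$ to the four arcs.

Add these paths, apart from $v_s$, to the branch sets that they reach. Let $v_s$ alone represent $s$.

*Step 3: The zoning.* The vertices $v_s$ are pairwise nonadjacent, and the neighbors of each are joined by a cycle. Deleting them therefore leaves $G$ connected. Enlarge the other branch sets, keeping them connected and disjoint, until they cover all remaining vertices. Give each vertex the zone of the unit it represents.

Every zone-connected zoning of $Q_h$ used in Theorem 2 now gives a zone-connected zoning of $G$. Hence all moves in that reduction remain feasible, as does the tested transfer when $q$ has no marked ancestor.

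If $q$ has a marked ancestor, turning on $s=d_q$ closes a cycle of zone 1 that uses no diagonal. In $G$, this gives a cycle of zone 1 in the interior of $D$, passing through $v_s$ along its two paths of color 1. The two paths of color 2 start on opposite sides of that cycle. The cycle separates $X$, so zone 2 becomes disconnected and the transfer is infeasible.

The reduction is therefore valid on $G$. Since $n\ge2^h$, Lemma 5 gives $t_q=\Omega(h/\log(wt_u))$. ∎

### Proof of Theorem 4

Holm et al. (2001) deterministically maintain a spanning forest under edge insertions and deletions in $O(\log^2 n)$ amortized time, changing $O(1)$ forest edges per update. Apply this to the active edges, of which a move changes at most $\Delta$.

Give each edge an independent random label of $\ell=\Delta+\lceil2\log_2 n\rceil$ bits. The *signature* of an active nonforest edge is its label. The signature of a forest edge is the exclusive-or of the labels of the active nonforest edges whose fundamental cycles contain it.

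A set of active edges is a cut of the active graph exactly when it meets every fundamental cycle evenly. The exclusive-or of its signatures is therefore zero if it is a cut, and uniformly random otherwise.

Store the Euler tour of each tree in a balanced search tree of degree $\Theta(B)$. At one occurrence of each vertex, store the exclusive-or of the labels of its active nonforest edges. At each search tree node, store the prefix exclusive-ors over its children. The signature of a forest edge is the exclusive-or of the tour prefixes at its two occurrences, and takes $O(\log n/\log B)$ time to find. Changing a value, splitting a tour or joining tours takes $O(B\log n)$ time.

The set $V(z(v))-v$ has more than one component exactly when some nonempty proper subset of the active edges at $v$ is a cut. Indeed, a cut using only edges at $v$ consists of the edges from $v$ to a union of those components. A test checks these at most $2^\Delta$ subsets. It also checks that $v$ has an active edge and a neighbor in the receiving zone. The error probability is at most $2^{\Delta-\ell}\le n^{-2}$. ∎

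### Proof of Corollary 1

The characterization follows from Theorems 1 and 2. For $t_u\ge\log^3 n$, one has $\log(wt_u)=O(\log t_u)$, so Theorem 2 gives the lower bound. Theorem 4 with $B=\lceil t_u/\log n\rceil$ gives the upper bound. ∎

### Proof of Corollary 2

In each part, it suffices to check that the switchings of Lemma 4B are feasible and that turning on $d_q$ is feasible exactly when it closes no cycle. The proof of Theorem 2 then applies.

For A, use $P_h$ and Lemma 4A and 4C.

For B, use $P_h$, but divide zone 1 into separate zones. The nodes and permanent segments form one component for each node and one for the baseline; make each a zone. A switch $u_x$ or $d_x$ that is on belongs to the zone of $x$. All these zones remain contiguous, so feasibility depends only on zone 2. There are $2^{h+1}+1=\Theta(n/\log n)$ zones.

For C, delete the bottom row of $P_h$. This does not change the connectivity of zone 2, because the left and right margins remain joined along the top. Regard the units as cubes, and add a second layer belonging entirely to zone 1.

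Within the first layer, no $2\times2$ block has a checkerboard pattern. For each forest in Lemma 4B, zone 1 is a slab with prisms over disjoint discs attached, so it is a ball. Zone 2 is a prism over a connected planar surface. The tree containing the baseline now meets the boundary of the rectangle, so this surface has at most one hole. Hence zone 2 is a ball or a solid torus. The same holds after turning on $d_q$ if no cycle is closed. If a cycle is closed, zone 2 is disconnected. ∎

## References

Alstrup S, Husfeldt T, Rauhe T (1998) Marked ancestor problems. *Proc. 39th IEEE Sympos. Foundations Comput. Sci.*, 534–543.

Eppstein D (1997) Dynamic connectivity in digital images. *Inform. Processing Lett.* 62(3):121–126.

Eppstein D, Italiano GF, Tamassia R, Tarjan RE, Westbrook J, Yung M (1992) Maintenance of a minimum spanning forest in a dynamic plane graph. *J. Algorithms* 13(1):33–54.

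Fredman ML, Saks ME (1989) The cell probe complexity of dynamic data structures. *Proc. 21st ACM Sympos. Theory Comput.*, 345–354.

Frigioni D, Italiano GF (2000) Dynamically switching vertices in planar graphs. *Algorithmica* 28(1):76–103.

Gale D (1979) The game of Hex and the Brouwer fixed-point theorem. *Amer. Math. Monthly* 86(10):818–827.

Henzinger MR, Fredman ML (1998) Lower bounds for fully dynamic connectivity problems in graphs. *Algorithmica* 22(3):351–362.

Henzinger MR, King V (1999) Randomized fully dynamic graph algorithms with polylogarithmic time per operation. *J. ACM* 46(4):502–516.

Holm J, de Lichtenberg K, Thorup M (2001) Poly-logarithmic deterministic fully-dynamic algorithms for connectivity, minimum spanning tree, 2-edge, and biconnectivity. *J. ACM* 48(4):723–760.

Jung HA (1970) Eine Verallgemeinerung des $n$-fachen Zusammenhangs für Graphen. *Math. Ann.* 187:95–103.

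King DM, Jacobson SH, Sewell EC (2015) Efficient geo-graph contiguity and hole algorithms for geographic zoning and dynamic plane graph partitioning. *Math. Programming* 149:425–457.

King DM, Jacobson SH, Sewell EC, Cho WKT (2012) Geo-graphs: An efficient model for enforcing contiguity and hole constraints in planar graph partitioning. *Oper. Res.* 60(5):1213–1228.

Larsen KG, Starup JL, Steensgaard J (2021) Further unifying the landscape of cell probe lower bounds. *Proc. SIAM Sympos. Simplicity in Algorithms*.

Ludden IG, King DM, Jacobson SH (2023) 3D geo-graphs: Efficient flip verification for the spherical zoning problem. *Discrete Appl. Math.*

Macmillan W (2001) Redistricting in a GIS environment: An optimisation algorithm using switching-points. *J. Geographical Systems* 3(2):167–180.

Pătrașcu M, Demaine ED (2006) Logarithmic lower bounds in the cell-probe model. *SIAM J. Comput.* 35(4):932–963.

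Pritchard D, Thurimella R (2011) Fast computation of small cuts via cycle space sampling. *ACM Trans. Algorithms* 7(4):46.

Ricca F, Simeone B (2008) Local search algorithms for political districting. *Eur. J. Oper. Res.* 189:1409–1426.

Robertson N, Seymour PD (1993) Excluding a graph with one crossing. *Graph Structure Theory*, Contemp. Math. 147, 669–675.

Rosenfeld A (1970) Connectivity in digital pictures. *J. ACM* 17(1):146–160.
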